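# Unavoidable Polarization in Recommender Systems without Restarts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Retention fairness has been studied in a linear Markov decision process in which many users start together and a user who leaves never returns. The known guarantees for this model bound additive regret and constraint violation. They do not say what fraction of the achievable retention survives the learning period.

In this paper, we determine that fraction. With features of dimension $d$ and enough users, the best worst-case fraction is $3^{-d/3}$, up to a factor polynomial in $d$. If a pilot group starts $h$ rounds early, it is $3^{-D/3}$ with $D=d/(h+1)$, up to a factor polynomial in $D$. The ratio does not depend on the discount factor or on the numbers of states and items. Consequently, two groups that could both be retained forever have minimax retention disparity $3^{D/3}$, up to the same factor, even if the disadvantaged group is the majority. We also show that enforcing retention parity in every round can cost both groups a further exponential factor.

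## KEYWORDS

recommender system, retention fairness, linear MDP, competitive ratio

## 1 INTRODUCTION

Polarization in a recommender system is usually explained by a shortage of data. A small group contributes little to the training loss, receives poor recommendations, and shrinks further [8]. ReFair [1] counters this feedback loop by learning a linear model of retention while constraining the retention gap between groups. Its model is deliberately non-episodic: users start together, the process never restarts, and departure is permanent.

This model contains a second source of polarization. Consider a news service that launches to a million readers of international news and has three ways to open its coverage, only one of which keeps a reader. The first day reveals the right choice, but two thirds of the readers may already be gone. The survivors then reach a situation that nobody has seen before, and the loss can repeat. More readers do not help, because they all arrive at the same moment.

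The regret bound of [1] does not exclude such a collapse. It is additive, and a user adds nothing more to it once she has left. We therefore ask: *what fraction of the optimal retention can a single cohort be guaranteed, if it is as large as we like?*

For a tabular model with $d$ state–item pairs and no head start, the answer is easy. A uniformly random deterministic policy is optimal with probability at least $3^{-d/3}$, since positive integers with sum $d$ have product at most $3^{d/3}$.

This argument fails for linear models already at $d=3$. Take one active state and $N$ equally spaced angles as items, and let item $a$ retain a user with probability $(1+\cos(a-a^*))/2$ for an unknown item $a^*$. As the discount factor tends to one, a random fixed item obtains only a $1/N$ fraction of the optimal lifetime. Hedging over all feature directions in each round loses up to a factor $d$ per round, and new directions can keep appearing for $d$ rounds.

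We show that the tabular rate is nevertheless the right one for all linear models. Our contributions are the following, with $D=d/(h+1)$ for a pilot that starts $h\ge0$ rounds early.

- We give an algorithm, ScoutHedge, that secures a fraction $(D+2)^{-4}3^{-D/3}$ of the optimal reward, up to an arbitrarily small additive error (Theorem 3.4). No algorithm can guarantee more than $3^{-\lfloor D/3\rfloor}$ (Theorem 4.1).
- We deduce the same rate for the active rate and for the smallest achievable retention disparity. We also show that a pilot must be exponentially large to improve the exponent.
- We construct instances whose optimal policy is exactly fair, but on which every exactly fair learner keeps at most $12^{-\lfloor (d-2)/4\rfloor}$ of each group in the worst case (Theorem 5.1).

All proofs are in the appendix.

## 2 PRELIMINARY

**Environment.** We use the linear model of [1, 11]. The measurable state space $\mathcal S$ contains an absorbing state $o$, which represents departure. The item set $\mathcal A$ is finite. A known feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ has $\|\phi\|\le1$, and we set $\phi(o,\cdot)=0$.

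An unknown *model* consists of an initial distribution $\rho_0$, a vector $\theta$, and an $\mathbb R^d$-valued measure $\mu$. Write $\mu v=\int v\,d\mu$, and let $\mathbb Pv(s,a)$ be the expected value of $v$ at the next state. For every bounded measurable $v$ with $v(o)=0$,

$$r(s,a)=\langle\theta,\phi(s,a)\rangle,\quad \mathbb Pv(s,a)=\langle\mu v,\phi(s,a)\rangle,\quad \|\theta\|\le\sqrt d,\quad\|\mu v\|\le\sqrt d\,\|v\|_\infty. \tag{1}$$

Observed rewards lie in $[0,1]$ and have mean $r$. For a discount factor $\gamma\in(0,1)$, put $H=1/(1-\gamma)$. Let $V^*$ be the optimal infinite-horizon value, and let $J^*=\mathbb E_{\rho_0}V^*$.

**Cohort.** A *pilot* of $m$ users starts $h\ge0$ rounds before the *regular* users. Each user has her own clock, starting at $0$. In every round, the algorithm sees the past and all current states, chooses all recommendations, and then observes the outcomes. Outcomes of different users are conditionally independent. The setting of [1] is $h=0$, where the pilot is simply a part of the cohort whose share vanishes as the cohort grows.

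**Metrics.** Let $J$ be the expected discounted reward of the regular users, averaged over them. Let $A_T$ be their expected active fraction at time $T$, the *active rate* of [1]. Let $A^*_\infty$ be the supremum, over policies that know the model, of the probability of never leaving. Throughout,

$$D=\frac d{h+1},\qquad c(D)=\frac{3^{-D/3}}{(D+2)^4}.$$

## 3 SCOUTHEDGE: AN APPROACH WITH THEORETICAL GUARANTEES

ScoutHedge has two parts.

- **Environment learning.** The pilot discovers new feature directions, $k_j$ of them at its time $j$, with $\sum_jk_j\le d$.
- **Recommendation.** Regular users randomize over a short list of policies that covers what the pilot has not yet revealed.

The main observation is that only the $k_j$ newest directions lead out of the region known at time $j$. Hedging the way forward therefore costs a factor $k_j$. The expensive hedge over all $d$ directions is needed at most once per user, because a user who has fallen behind the boundary of the known region stays behind it.

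For a target accuracy $\varepsilon\in(0,1)$, set

$$\delta=\frac{\varepsilon}{200d^4H^3},\quad \Delta=3d^2H^3\delta,\quad \eta=\frac{\delta}{6\sqrt d},\quad \kappa=d\Big(\frac{2\sqrt d}{\eta}\Big)^d,\quad \xi=\frac\eta\kappa .$$

Let $\mathcal G$ be a $\xi$-net of the unit ball, contained in the ball, with $|\mathcal G|\le(3/\xi)^d$. Let $\Pi$ consist of the policies $s\mapsto\arg\max_a\langle g,\phi(s,a)\rangle$ for $g\in\mathcal G$. All ties are broken in a fixed order.

Let $\mathcal E$ be the family of subspaces spanned by points of $\mathcal G$. For $E\in\mathcal E$, define

$$S(E)=\{s:\operatorname{dist}(\phi(s,a),E)\le\eta\text{ for every }a\}.$$

The finite family $\mathcal F$ of *test functions* consists of $\mathbf 1_{S(E)^c}$ and the coordinates of $s\mapsto\mathbf 1_{S(E)}(s)\phi(s,\pi(s))$, for $E\in\mathcal E$ and $\pi\in\Pi$. Note that $\mathbb R^d\in\mathcal E$ and that every test function vanishes at $o$.

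### 3.1 Recommendation with a Partly Surveyed Environment

We first state what regular users need from the pilot. A *survey* consists of reference models $M_0,M_1,\dots$ and subspaces $E_0\subseteq E_1\subseteq\cdots$ in $\mathcal E$, with $E_j=E_{d-1}$ for $j\ge d$. The subspace $E_j$ is available when the pilot acts at its time $j$, and $M_j$ is available one round later.

Put $S_j=S(E_j)$ and $E_{-1}=\{0\}$. Let $\Gamma_j$ be the orthogonal projection onto $E_j\cap E_{j-1}^\perp$, let $k_j$ be its rank, and put $\bar k_j=\max(k_j,1)$. Primes denote quantities computed in a reference model.

**Definition 3.1** (Validity of a survey). A survey is valid if $\rho_0(S_0^c)\le\delta$ and the following hold for all $j\ge0$, $s\in S_j$ and $a\in\mathcal A$.

- **(a)** $\mathbb P(S_{j+1}^c\mid s,a)\le\delta$.
- **(b)** The model $M_j$ satisfies $|r(s,a)-r'(s,a)|\le\delta$ and $|\mathbb Pf(s,a)-\mathbb P'f(s,a)|\le\delta$ for all $f\in\mathcal F$.
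- **(c)** If $|v|\le H$ and $v$ vanishes on $S_j$, then $|\langle\mu v,\phi(s,a)-\Gamma_j\phi(s,a)\rangle|\le H\delta$.

Condition (c) is the main observation above. We exploit it with barycentric spanners, due to Awerbuch and Kleinberg [2].

**Lemma 3.2.** *Let $(y_\pi)_{\pi\in\Pi}$ lie in a space of dimension at most $k$, where $k\ge1$. There is a list $\pi_1,\dots,\pi_k$, called a spanner and depending only on these vectors, with the following property. If $f:\Pi\to[0,\infty)$ and some $z$ satisfies $|f(\pi)-\langle z,y_\pi\rangle|\le\Delta$ for all $\pi$, then*

$$\max_\pi f(\pi)\le\sum_{i=1}^kf(\pi_i)+(k+1)\Delta.$$

**Cuts.** Put $L=h$ if $h\ge D$, and $L=h+1$ otherwise. Let $\bar q=\lceil d/L\rceil+1$. Each regular user draws $\ell$ uniformly from $\{0,\dots,L-1\}$. Her *cuts* are $\ell,\ell+L,\dots,\ell+(\bar q-1)L$, so her last cut is at least $d$. For a cut $j$, let $q_j$ count the cuts that are at least $j$.

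She passes through stages of two kinds. Within a stage, $s_u,\phi_u,r_u$ are her state, feature and mean reward after $u$ steps. We write $\mathbb E_\pi$ for expectation under $\pi$ from the stage's first state, and $\tau_j=\min\{u\ge0:s_u\notin S_j\}$.

**Sheltered stage at cut $j$.** This stage uses $M_j$. Define

$$R_\pi=\mathbb E_\pi\sum_{u<\tau_j}\gamma^ur_u,\qquad \Phi_\pi=\mathbb E_\pi\sum_{u<\tau_j}\gamma^u\phi_u. \tag{2}$$

- With probability $1/q_j$, follow a maximizer of $R'_\pi$ over $\Pi$ forever.
- Otherwise, draw a policy uniformly from a spanner of $(\Gamma_j\Phi'_\pi)_\pi$ of length $\bar k_j$. Follow it until $\tau_j$, and then start a sheltered stage at cut $j+L$.

**Exposed stage at cut $j$.** This stage occurs only when $L=h+1$. It occupies the user's times $t=\max(0,j-h)$ through $j$, and it uses $E_j$ and $M_{j-1}$. With $p=j-t$, define

$$R_\pi=\mathbb E_\pi\sum_{u<\min(p,\tau_{j-1})}\gamma^ur_u,\qquad \Psi_\pi=\gamma^p\,\mathbb E_\pi\big[\phi_p\mathbf 1\{\tau_{j-1}\ge p\}\big]. \tag{3}$$

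When $p=0$, these are $0$ and $\phi(s_0,\pi(s_0))$, and no model is needed.

- With probability $1/q_j$, draw a policy uniformly from a spanner of $(R'_\pi,\Psi'_\pi)_\pi$ of length $d+1$. Follow it through time $j$, and then start a sheltered stage at the same cut $j$.
- Otherwise, draw a policy uniformly from a spanner of $(\Gamma_j\Psi'_\pi)_\pi$ of length $\bar k_j$. Follow it through time $j$, and then start an exposed stage at cut $j+L$.

The user starts at cut $\ell$, in a sheltered stage if $L=h$ and in an exposed stage otherwise. If a stage needs information that is not available when it starts, she receives a fixed item from then on.

### 3.2 Environment Learning

Set

$$n_*=\Big\lceil\frac2{\xi^2}\ln\frac{4H(d+1)(|\mathcal F|+1)}\varepsilon\Big\rceil,\qquad n_j=\lceil3d/\xi\rceil^{\,d-1-j}\,n_*\quad(-1\le j<d).$$

The pilot has size $m=n_{-1}$ and runs Algorithm 1.

---

**Algorithm 1** The pilot's survey.

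Initialize $E=\{0\}$. At pilot time $j=0,1,\dots$:

1. The *parents* are the batches formed at time $j-1$. At time $0$, the only parent is the whole pilot.
2. While some parent has more than a $\xi$ fraction of its members outside $S(E)$:
   - Choose a unit vector $e\perp E$, a set of $n_j$ members of that parent not yet assigned in this round, and an item for each, so that each resulting feature has $\langle e,\phi\rangle>\eta/\sqrt d$.
   - These users form a new *batch* $i$. Let $\bar x_i$ be their mean feature, and let $x_i\in\mathcal G$ be nearest to $\bar x_i$.
   - Replace $E$ by $E+\mathbb Rx_i$.
3. Output $E_j=E$. Recommend the chosen items, and give a fixed item to the other pilot users.
4. For each new batch $i$, record its mean reward $\hat r_i$ and its empirical next-state distribution $\hat\mu_i$.
5. Output any model $M_j$ satisfying (1) such that, for all batches $i$ formed so far and all $f\in\mathcal F$,
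$$|\hat r_i-\langle\theta',\bar x_i\rangle|<\xi,\qquad|\hat\mu_if-\langle\mu'f,\bar x_i\rangle|<\xi. \tag{4}$$
If there is no such model, output none.

---

Condition (4) is open in the finite-dimensional vector $(\theta',(\mu'f)_f)$. The choice in step 5 can therefore be made measurably, from a fixed countable list of models.

**Lemma 3.3.** *Algorithm 1 is well defined, and it produces a valid survey with probability at least $1-\varepsilon/(2H)$.*

**Theoretical Analysis.** The two parts together give our main result.

**Theorem 3.4.** *For all $d\ge1$, $h\ge0$ and $\gamma,\varepsilon\in(0,1)$, ScoutHedge uses a pilot of size $(2dH/\varepsilon)^{O(d^2)}$ and guarantees, in every model,*

$$J\ge c(D)\,J^*-\varepsilon .$$

**Corollary 3.5.** *For every $T\ge1$ and $\varepsilon\in(0,1)$, a pilot of size $(2dT/\varepsilon)^{O(d^2)}$ suffices to guarantee $A_T\ge c(D)A^*_\infty-\varepsilon$ in every model.*

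## 4 UNAVOIDABLE POLARIZATION

The exponent in Theorem 3.4 is optimal, even for deterministic environments with three items.

**Theorem 4.1.** *Suppose $n=\lfloor D/3\rfloor\ge1$. There is a finite family of deterministic models, with common one-hot features, $A^*_\infty=1$ and $J^*>0$, with the following property. For every algorithm and all numbers of pilot and regular users, some model in the family has*

$$J\le3^{-n}J^*\qquad\text{and}\qquad A_T\le3^{-n}\quad\text{for all }T\ge d.$$

Up to polynomial factors, one round of head start thus replaces the loss factor by its square root. A constant fraction of the optimum can be guaranteed if and only if $h+1=\Omega(d)$. These gains require a large pilot, because the pilot suffers attrition too.

**Proposition 4.2.** *Let $d\ge3$. For every head start and every algorithm with $m\ge1$ pilot users, some model has $J^*>0$ and $J\le md\,3^{-\lfloor d/3\rfloor}J^*$.*

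Now consider two labeled groups with common features, each with its own model and its own pilot. Their *disparity* at time $T$ is the larger active rate divided by the smaller. We restrict attention to pairs with $A^*_\infty=1$ in both groups, so that neither group is inherently harder to retain.

**Corollary 4.3.** *For $T\ge d$ and sufficiently large pilots, the smallest worst-case disparity over such pairs lies between*

$$3^{\lfloor D/3\rfloor}\qquad\text{and}\qquad2(D+2)^4\,3^{D/3}.$$

*The lower bound holds for all group sizes, including when the disadvantaged group is arbitrarily larger than the other.*

## 5 THE PRICE OF PER-ROUND RETENTION FAIRNESS

If some item drives users away, a platform can reduce disparity by shedding users from the group that is doing better. We show that doing so in every round can leave both groups far below the level that either could have been guaranteed.

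Let $h=0$, and let $A^g_t$ be the expected active fraction of the whole group $g\in\{1,2\}$. Call an algorithm *$\beta$-fair* on a family of instances if, on each instance and for all $t$,

$$\left|\frac{A^1_{t+1}}{A^1_t}-\frac{A^2_{t+1}}{A^2_t}\right|\le\beta,$$

where $0/0=0$. This is the constraint of [1] with $w=1$, applied to active users. For $\beta=0$, it says that the two survival curves coincide.

**Theorem 5.1.** *Suppose $n=\lfloor(d-2)/4\rfloor\ge1$. There is a finite family of two-group instances such that:*

1. *On each instance, a single policy retains every user of both groups forever.*
2. *Some algorithm is $0$-fair on the family.*
3. *For all group sizes, every $\beta$-fair algorithm has an instance on which*
$$\max(A^1_T,A^2_T)\le\Big(\frac{1+4\beta}{12}\Big)^n\qquad\text{for all }T\ge2n.$$

Without the constraint, Corollary 3.5 guarantees each sufficiently large group a fraction $3^{-d/3}\approx1.44^{-d}$, up to a polynomial factor. Exact parity lowers this to $O(12^{-d/4})$, or about $1.86^{-d}$, for both groups. The gap remains exponential for every $\beta\le0.4$. In these instances the groups meet their unknowns at different times, and parity makes each pay for the other's losses as well as its own.

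## 6 RELATED WORK

We know of no earlier determination of the competitive ratio for many users learning one linear MDP without restarts. Three lines of work are closest.

**Retention and Fairness.** Hashimoto et al. [8] and Zhang et al. [15] study how repeated training changes group sizes. Deng et al. [6] impose stepwise fairness in episodic reinforcement learning. Ben-Porat et al. [4] study departing users who arrive one after another, so later users benefit from earlier departures. Our model and fairness constraint come from [1]. The bounds stated there are additive and do not conflict with ours.

**Parallel Exploration.** Cisneros-Velarde et al. [5] analyze parallel exploration in episodic linear MDPs. Huang et al. [10] and Barnea et al. [3] bound the number of deployments or phases needed to learn. The latter show that using few phases requires exponentially many agents. In these works the agents restart, whereas our benchmark is the optimal value of each user's only trajectory.

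Several of our tools are standard. Known sets go back to Kearns and Singh [12], barycentric spanners [2] have been used to build policy covers in [9, 14], and our hard instances are variants of the folklore combination lock. What is new here is the accounting that charges each hedge to newly discovered dimensions and pays for the full dimension only once.

**Competitive Analysis with Lookahead.** Garg et al. [7] compare an agent that sees a few future steps of a changing model with one that sees all of them. Merlis et al. [13] determine the value of seeing reward realizations in advance, in tabular MDPs with known distributions. In our setting the model is fixed and unknown, and the lookahead must be produced by pilot users who can themselves leave.

## 7 CONCLUSION

In the worst case, a cohort that cannot restart keeps a fraction $3^{-d/(3(h+1))}$ of the optimum, up to a polynomial factor. This loss polarizes groups regardless of their sizes. A head start for a large pilot reduces it, and per-round parity can compound it.

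Our results are information-theoretic, and ScoutHedge is not computationally efficient. It remains open whether the factor $(D+2)^4$ can be made constant, whether the exponent $O(d^2)$ in the pilot size can be reduced to $O(d)$, and whether the base $12^{1/4}$ in Theorem 5.1 is the worst possible.

## 8 APPENDIX

### 8.1 Theoretical Proof for Section 3

**Proof of Lemma 3.2:**

Among the vectors $y_\pi$, choose a basis of their span with maximum volume. By Cramer's rule, each $y_\pi$ equals $\sum_i\alpha_iy_{\pi_i}$ with $|\alpha_i|\le1$. Since $f\ge0$, we have $|\langle z,y_{\pi_i}\rangle|\le f(\pi_i)+\Delta$. Hence

$$f(\pi)\le\Delta+\sum_i\big(f(\pi_i)+\Delta\big).$$

Pad the list arbitrarily to length $k$. ∎

**Proof of Lemma 3.3:**

*The batches exist.* Every new $x_i$ has distance at least $\eta/\sqrt d-\xi\ge\eta/(2\sqrt d)$ from the preceding span. So there are at most $d$ batches. A round without a batch leaves no parents, and $d$ rounds with batches give $E=\mathbb R^d$. Thus the loop is never entered at a time $j\ge d$.

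When the loop is entered, the parent has more than $\xi n_{j-1}\ge3dn_j$ members outside $S(E)$, and more than $2dn_j$ of them are unassigned. Fix an orthonormal basis of $E^\perp$. Each such member has an item whose feature has inner product above $\eta/\sqrt d$ with one of the at most $2d$ signed basis vectors. Some signed basis vector therefore serves $n_j$ members.

*Concentration.* Given the past, the outcomes within a batch are independent. The conditional means of $\hat r_i$ and $\hat\mu_if$ are $\langle\theta,\bar x_i\rangle$ and $\langle\mu f,\bar x_i\rangle$. By Hoeffding's inequality, each deviates by $\xi$ or more with probability at most $2e^{-n_*\xi^2/2}$. The same holds for the mean of $f$ over the pilot's initial states.

By a union bound, all these deviations are below $\xi$ with probability at least $1-\varepsilon/(2H)$. Assume this event. The true model then satisfies (4), so every $M_j$ exists. The stopping rule of the loop gives $\rho_0(S_0^c)\le2\xi\le\delta$. It also gives

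$$0\le\langle\mu\mathbf 1_{S_{j+1}^c},\bar x_i\rangle\le2\xi\quad\text{for every batch }i\text{ formed by time }j. \tag{5}$$

*Expansion in batch features.* Let $\|y\|\le1$ and $\operatorname{dist}(y,E_j)\le\eta$. The vectors $x_i$ spanning $E_j$ have norm at most one and span a volume of at least $(\eta/(2\sqrt d))^d$. By Cramer's rule and Hadamard's inequality, the projection of $y$ onto $E_j$ has coefficients of absolute value at most $\kappa/d$. Replacing each $x_i$ by $\bar x_i$ gives

$$y=\sum_i\alpha_i\bar x_i+\zeta,\qquad\sum_i|\alpha_i|\le\kappa,\qquad\|\zeta\|\le\eta+\kappa\xi=2\eta. \tag{6}$$

The sum runs over the batches formed by time $j$, and it is empty for $j=-1$.

*Validity.* Apply (6) to $y=\phi(s,a)$ with $s\in S_j$. By (5), the probability in (a) is at most $2\xi\kappa+2\eta\sqrt d\le\delta$. Since both the true model and $M_j$ satisfy (4), each difference in (b) is at most $2\xi\kappa+4\eta\sqrt d\le\delta$.

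For (c), the vector $y=\phi(s,a)-\Gamma_j\phi(s,a)$ has norm at most one and lies within $\eta$ of $E_{j-1}$. Apply (6) with $j-1$. For each batch involved, $\langle\mu v,\bar x_i\rangle$ is an average of expectations of $v$, and $|v|\le H\mathbf 1_{S_j^c}$. By (5), its absolute value is at most $2\xi H$. Hence $|\langle\mu v,y\rangle|\le H(2\xi\kappa+2\eta\sqrt d)\le H\delta$. ∎

The pilot uses no data from regular users. We may therefore condition on its entire record without changing their transition law. In the next four lemmas, fix a record with a valid survey and fix $\ell$.

**Lemma 8.1** (Simulation). *For the quantities in (2) and (3),*

$$|R_\pi-R'_\pi|\le d^2H^2\delta,\qquad\|\Phi_\pi-\Phi'_\pi\|\le dH^2\delta,\qquad\|\Psi_\pi-\Psi'_\pi\|\le dH\delta.$$

PROOF. Fix $j\ge0$, the reference model $M_j$, and a unit vector $y$. Let $Z_u$ denote either $\{\tau_j>u\}$ throughout or $\{\tau_j\ge u\}$ throughout. Put $W_u(s)=\mathbb E_\pi[\langle y,\phi_u\rangle\mathbf 1_{Z_u}\mid s_0=s]$. Then $W_0=W'_0$, and

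$$W_{u+1}(s)=\mathbf 1_{S_j}(s)\,\mathbb PW_u(s,\pi(s)),\qquad W'_{u+1}(s)=\mathbf 1_{S_j}(s)\,\langle\mu'W'_u,\phi(s,\pi(s))\rangle.$$

Since $|W'_u|\le1$, each $W'_u$ is a linear combination of test functions whose coefficients have $\ell_1$-norm at most $d$. By (b),

$$\|W_{u+1}-W'_{u+1}\|_\infty\le\|W_u-W'_u\|_\infty+d\delta.$$

Thus the true and reference values of $\mathbb E_\pi[\phi_u\mathbf 1_{Z_u}]$ differ by at most $ud\delta$ in norm. Using (b) again and $\|\theta'\|\le\sqrt d$, the two values of $\mathbb E_\pi[r_u\mathbf 1\{\tau_j>u\}]$ differ by at most $\delta+ud^{3/2}\delta\le(u+1)d^2\delta$.

The claims follow from $\sum_u(u+1)\gamma^u=H^2$ and $p\gamma^p\le H$. For (3), use $j-1$ in place of $j$. ∎

**Lemma 8.2.** *Some $\pi^\circ\in\Pi$ has $V^{\pi^\circ}\ge V^*-\Delta$ at every state. Moreover, if $s_0\in S_i$ and $\lambda=\min\{u:s_u\notin S_{i+u}\}$, then $\mathbb E_\pi\gamma^\lambda\le H\delta$ for every $\pi$.*

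PROOF. The optimal action value is $\langle w^*,\phi\rangle$, where $w^*=\theta+\gamma\mu V^*$ has norm at most $H\sqrt d$. Take $g\in\mathcal G$ within $\xi$ of $w^*/(H\sqrt d)$. Its greedy policy loses at most $2H\sqrt d\,\xi$ in action value per step, and so at most $2H^2\sqrt d\,\xi\le\Delta$ in total.

For the second claim, (a) gives $\Pr(\lambda=u)\le\delta$ for every $u$. ∎

For a cut $j$, put

$$K_j=\prod_{\text{cuts }j'\ge j}\bar k_{j'},\qquad z_j=\mu(V^*\mathbf 1_{S_j^c}),\qquad\omega=(2d+6)\Delta.$$

Note that $\|z_j\|\le H\sqrt d$. The *value* of a stage is the user's expected discounted reward from its start onward, including all later stages. It is always nonnegative.

**Lemma 8.3** (Sheltered stages). *Suppose a sheltered stage at cut $j$ starts at user time $t\ge L-h$ in state $s$, with*

$$s\in S_{t+h-L}\qquad\text{and}\qquad t+h\ge j+1. \tag{7}$$

*Then its value is at least $V^*(s)/(q_jK_j)-q_j\omega$.*

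PROOF. By (7), $M_j$ is available. Write $q=q_j$. Let $\pi_0$ be the chosen maximizer of $R'_\pi$, and let $\pi_1,\dots,\pi_{\bar k_j}$ be the spanner. Put $X_\pi=\mathbb E_\pi[\gamma^{\tau_j}V^*(s_{\tau_j})]$, where paths that never exit contribute zero. Lemmas 8.1 and 8.2 give

$$V^*(s)\le R_{\pi^\circ}+X_{\pi^\circ}+\Delta\le R_{\pi_0}+X_{\pi^\circ}+3\Delta. \tag{8}$$

If $s\in S_j$, then $X_\pi=\gamma\langle z_j,\Phi_\pi\rangle$. By (c) and Lemma 8.1,

$$|X_\pi-\gamma\langle z_j,\Gamma_j\Phi'_\pi\rangle|\le H^2\delta+d^{3/2}H^3\delta\le\Delta. \tag{9}$$

Lemma 3.2 now yields

$$V^*(s)\le R_{\pi_0}+\sum_{i=1}^{\bar k_j}X_{\pi_i}+(d+4)\Delta. \tag{10}$$

If $s\notin S_j$, then $X_\pi=V^*(s)$ for every $\pi$, so (10) holds as well.

We use induction on $q$. If $q=1$, then $j\ge d$. Hence $\Gamma_j=0$, and $S_j$ contains every $S_i$, so $s\in S_j$. By (8) and (9), the value is at least $R_{\pi_0}\ge V^*(s)-4\Delta$.

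Let $q>1$, and let $\lambda$ be the first $u$ with $s_u\notin S_{t+h-L+u}$. If $\tau_j<\lambda$, the exit state lies in $S_{t+h-L+\tau_j}\setminus S_j$. Since the sets are nested, this forces $t+\tau_j+h\ge j+L+1$. So the next stage satisfies (7).

By Lemma 8.2, the other paths contribute at most $H^2\delta\le\Delta$ to $X_\pi$. By induction, drawing $\pi_i$ is therefore worth at least

$$\frac{X_{\pi_i}}{(q-1)K_{j+L}}-\Delta-(q-1)\omega.$$

Each spanner entry is drawn with probability $(q-1)/(q\bar k_j)$. The policy $\pi_0$ is chosen with probability $1/q$ and is worth at least $R_{\pi_0}$. The value is thus at least

$$\frac{R_{\pi_0}+\sum_iX_{\pi_i}}{qK_j}-\Delta-(q-1)\omega,$$

and (10) completes the induction. ∎

**Lemma 8.4** (Exposed stages). *Let $C=(d+1)\bar q$. If an exposed stage at cut $j$ starts at time $t=\max(0,j-h)$ in a state $s\in S_t$, then its value is at least $V^*(s)/(Cq_jK_j)-(q_j+1)\omega$.*

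PROOF. The required information is available because $t+h\ge j$. Write $q=q_j$ and $Z=\{\tau_{j-1}\ge p\}$, which is the sure event when $p=0$. Split the value according to whether the last step leads out of $S_j$:

$$F_\pi=\gamma^{p+1}\mathbb E_\pi\big[\mathbf 1_Z\,(V^*\mathbf 1_{S_j^c})(s_{p+1})\big]=\gamma\langle z_j,\Psi_\pi\rangle,$$

$$B_\pi=R_\pi+\gamma^p\,\mathbb E_\pi\big[\mathbf 1_Z\big(r_p+\gamma(V^*\mathbf 1_{S_j})(s_{p+1})\big)\big]=R_\pi+\langle w,\Psi_\pi\rangle.$$

Here $w=\theta+\gamma\mu(V^*\mathbf 1_{S_j})$ has norm at most $H\sqrt d$. Both $F_\pi$ and $B_\pi$ are nonnegative.

Let $\lambda$ be the first $u$ with $s_u\notin S_{t+u}$. Outside $Z$ we have $\lambda\le\tau_{j-1}$, so Lemma 8.2 gives

$$V^\pi(s)\le B_\pi+F_\pi+H^2\delta.$$

If $\lambda>p$, then $s_p\in S_j$ and (c) applies at $s_p$. Also $\gamma^p\Pr(\lambda\le p)\le H\delta$. With Lemma 8.1, we obtain

$$|F_\pi-\gamma\langle z_j,\Gamma_j\Psi'_\pi\rangle|\le H\delta+\sqrt d\,H^2\delta+d^{3/2}H^2\delta\le\Delta,$$

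$$|B_\pi-R'_\pi-\langle w,\Psi'_\pi\rangle|\le d^2H^2\delta+d^{3/2}H^2\delta\le\Delta.$$

Let $(\tilde\pi_i)$ be the spanner of length $d+1$, and let $(\pi_i)$ be the spanner of length $\bar k_j$. Applying Lemma 3.2 to both, at $\pi^\circ$, gives

$$V^*(s)\le\sum_{i=1}^{d+1}B_{\tilde\pi_i}+\sum_{i=1}^{\bar k_j}F_{\pi_i}+(2d+5)\Delta. \tag{11}$$

If $q=1$, then $\Gamma_j=0$ and $F_{\pi^\circ}\le\Delta$, so (11) holds without its second sum.

At time $j+1$, every state of $S_j$ satisfies (7) for cut $j$, because $L=h+1$. By Lemma 8.3, drawing $\tilde\pi_i$ is worth at least $B_{\tilde\pi_i}/(qK_j)-q\omega$. This draw has probability $1/(q(d+1))\ge1/C$.

Now use induction on $q$. For $q>1$, the next exposed stage starts in $S_{j+1}$ unless $\lambda\le p+1$, and that event contributes at most $\Delta$ to $F_\pi$. So drawing $\pi_i$ is worth at least

$$\frac{F_{\pi_i}}{C(q-1)K_{j+L}}-\Delta-q\omega.$$

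This draw has probability $(q-1)/(q\bar k_j)$. The value is therefore at least

$$\frac{\sum_iB_{\tilde\pi_i}+\sum_iF_{\pi_i}}{CqK_j}-\Delta-q\omega,$$

with the second sum omitted when $q=1$. Inequality (11) gives both the base case and the inductive step. ∎

**Proof of Theorem 3.4:**

Suppose the survey is valid. A user who starts in $S_0$ meets the hypotheses of Lemma 8.3 if $L=h$, and those of Lemma 8.4 if $L=h+1$. Starting states outside $S_0$ contribute at most $H\delta\le\omega$ to $J^*$. Since $\bar q\le d+1$, the total additive error is at most

$$(\bar q+2)\omega\le32d^2\Delta\le\varepsilon/2.$$

Every integer $k\ge0$ satisfies $\max(k,1)\le3^{k/3}$. Each $j<d$ is a cut with probability $1/L$, and $\sum_jk_j\le d$. Jensen's inequality gives

$$\mathbb E_\ell[1/K_\ell]\ge3^{-d/(3L)}.$$

If $L=h\ge D$, then $d/h=D+D/h\le D+1$ and $\bar q\le D+3$. The ratio is at least $3^{-(D+1)/3}/(D+3)\ge c(D)$.

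If $L=h+1$, then $h<D$. Hence $d+1\le D(D+1)+1\le(D+1)^2$ and $\bar q\le D+2$. The ratio is at least $3^{-D/3}/((d+1)\bar q^2)\ge c(D)$.

An invalid survey has probability at most $\varepsilon/(2H)$, which costs at most a further $\varepsilon/2$. Finally, $1/\xi=(2dH/\varepsilon)^{O(d)}$ and $|\mathcal F|\le(|\mathcal G|+1)^d(1+d|\mathcal G|)$, which give the stated bound on $m$. ∎

**Proof of Corollary 3.5:**

Use the indicator of staying as the reward. It satisfies (1) with $\theta=\mu\mathbf 1_{\mathcal S\setminus\{o\}}$. Then

$$J^*\ge HA^*_\infty,\qquad J=\sum_{t\ge0}\gamma^tA_{t+1}\le T+HA_T.$$

Apply Theorem 3.4 with $H=2T/\varepsilon$ and accuracy $1/2$, and divide by $H$. ∎

### 8.2 Theoretical Proof for Sections 4 and 5

All features below are standard basis vectors. Assigning a next state and a reward in $[0,1]$ to each of them defines a model satisfying (1).

**Proof of Theorem 4.1:**

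Use $3n(h+1)\le d$ basis vectors $e_{i,a,u}$, with $1\le i\le n$, $a\in\{1,2,3\}$ and $0\le u\le h$. There are gate states $g_i$ with $\phi(g_i,a)=e_{i,a,0}$. For $u\ge1$ there are lane states $(i,a,u)$, at which every item has feature $e_{i,a,u}$.

Users start at $g_1$. A key $\sigma\in\{1,2,3\}^n$ determines the model:

- For $u<h$, the feature $e_{i,a,u}$ leads to $(i,a,u+1)$.
- The feature $e_{i,a,h}$ leads to $g_{i+1}$ if $a=\sigma_i$, and to $o$ otherwise. Here $g_{n+1}=g_1$.
- The reward is $1$ at $e_{n,\sigma_n,h}$ and $0$ elsewhere.

Following the key retains a user forever and earns a positive reward.

Draw $\sigma$ uniformly. Regular users first choose at $g_i$ at their time $(i-1)(h+1)$. That is also the earliest round in which a pilot user can play a feature $e_{i,a,h}$. So all first choices at $g_i$ precede every observation that depends on $\sigma_i$, and each is correct with conditional probability $1/3$.

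Each user therefore passes all $n$ gates with probability $3^{-n}$. For some key, the expected fraction of regular users who pass is at most $3^{-n}$. A user who fails earns nothing and has left by time $n(h+1)\le d$. A user who passes earns at most $J^*$, since the model is deterministic. ∎

**Proof of Proposition 4.2:**

Use the preceding construction without lane states, with $n=\lfloor d/3\rfloor$ gates and a uniform key. Let $G$ be the largest index of a gate reached by any pilot user. Nobody is ahead of the pilot, so each pilot user reaches $g_i$ with probability $3^{1-i}$. Hence $\Pr(G=i)\le m3^{1-i}$.

For $i<n$, the event $G=i$ is determined before anyone chooses at $g_{i+1}$. On this event, the regular users meet the remaining gates with no information about their keys. A given regular user thus passes all gates with probability at most

$$\sum_{i=1}^nm\,3^{1-i}\,3^{i-n}=3mn\,3^{-n}\le md\,3^{-n}.$$

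Fix a key as in the preceding proof. ∎

**Proof of Corollary 4.3:**

For the upper bound, apply Corollary 3.5 to each group with $\varepsilon=c(D)/2$. Both active rates then lie in $[c(D)/2,1]$.

The lower bound is trivial if $D<3$. Otherwise, give group 1 the family of Theorem 4.1. Give group 2 the same features and zero rewards, with every lane leading to the next gate. Group 2 has active rate $1$ under every algorithm, and its data are uninformative about $\sigma$. For some key, group 1 has active rate at most $3^{-\lfloor D/3\rfloor}$. ∎

**Proof of Theorem 5.1:**

Use the $4n+2\le d$ basis vectors $e_{\rm out}$, $e_{\rm stay}$ and $e_{i,a}$, with $1\le i\le n$ and $1\le a\le4$. The items are $0,\dots,4$, and item $0$ has feature $e_{\rm out}$ at every active state. The remaining features are:

| State | Item $a\in\{1,2,3\}$ | Item $4$ |
|---|---|---|
| $u_i$ | $e_{i,a}$ | $e_{i,4}$ |
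| $v_i$ | $e_{i,4}$ | $e_{i,4}$ |
| $w_i$ | $e_{i,a}$ | $e_{\rm out}$ |
| $\star$ | $e_{\rm stay}$ | $e_{\rm stay}$ |

In both groups, $e_{\rm out}$ leads to $o$ and $e_{\rm stay}$ leads to $\star$. Only $e_{\rm stay}$ is rewarded. Put $u_{n+1}=w_{n+1}=\star$ and $v_{n+1}=w_1$. An instance is a key $\sigma\in\{1,\dots,4\}^n\times\{1,2,3\}^n$.

- Group 1 starts at $u_1$. The feature $e_{i,a}$ leads to $u_{i+1}$ if $a=\sigma_i$, and to $o$ otherwise.
- Group 2 starts at $v_1$, and $e_{i,4}$ leads to $v_{i+1}$. For $a\le3$, the feature $e_{i,a}$ leads to $w_{i+1}$ if $a=\sigma_{n+i}$, and to $o$ otherwise.

Following the key, and using item $1$ at $v_i$ and $\star$, retains everyone. This proves the first claim.

In each round $t<2n$, exactly one group faces a gate, and its key is $\sigma_{t+1}$. The gate has $k=4$ choices if $t<n$, and $k=3$ otherwise. Let that group choose uniformly among them. Give each user of the other group item $0$ with probability $1-1/k$, and item $1$ otherwise. Both groups are then retained at rate $1/k$. From round $2n$ onward, recommend item $1$ to everyone. This proves the second claim.

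For the third claim, fix a $\beta$-fair algorithm. The law of its history through the recommendations of round $t$ depends only on $\sigma_1,\dots,\sigma_t$. Choose the key one entry at a time, taking $\sigma_{t+1}$ to be the gate item recommended to the fewest active users of the gated group in expectation.

That group is retained at rate at most $1/k$, so fairness limits the other group's rate to $1/k+\beta$. Multiplying over the $2n$ rounds,

$$A^1_{2n}\le\Big(\frac14\Big)^n\Big(\frac13+\beta\Big)^n,\qquad A^2_{2n}\le\Big(\frac14+\beta\Big)^n\Big(\frac13\Big)^n.$$

Both are at most $((1+4\beta)/12)^n$, and active rates never increase. ∎
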